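# A Worst-Case Optimal Interior-Point Method for Convex Pareto Fronts in the Self-Concordant Barrier Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many Newton steps are needed to approximate the whole Pareto front of a convex problem with a fixed number $p\ge2$ of objectives. The objectives are linear (convex ones enter through epigraphs) and scaled to $[0,1]$. The feasible set is compact and is accessed through a $\nu$-self-concordant barrier, starting near its analytic center. The convex hull of the output must dominate every attainable point up to $\epsilon$.

A method with a fixed barrier weight and full Newton steps does this in $O(\sqrt\nu\,\epsilon^{-(p-1)/2})$ steps. For large $\nu$, small $\epsilon$ and polynomially large dimension, every deterministic or randomized algorithm needs this order of barrier queries in the worst case.

The cost is also determined front by front, up to logarithms, by a packing number $\Pi_\epsilon$. An adaptive cone method solves every problem whose front lies at most $6\epsilon$ above a given one in $O(\sqrt\nu\,\Pi_\epsilon\log^2(\nu/\epsilon))$ steps. For fronts in $[0,1/2]^p$, under the same conditions on $\nu$, $\epsilon$ and the dimension, even an algorithm designed for that class needs $\Omega(\sqrt\nu\,\Pi_\epsilon)$ queries. For two or three objectives, the adaptive method needs at most $\sqrt\nu$ steps per point of the smallest approximation, up to logarithmic factors.

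*Mathematics subject classification:* 90C29, 90C51, 90C60.

*Key words:* Pareto front, Cone method, Interior-point method, Newton method, Oracle complexity.

## 1. Introduction

The solution of a multi-objective optimization problem (MOP) is a whole surface of trade-offs. Scalarization methods, such as the Pascoletti–Serafini technique [23] and the cone method [14], recover this surface from a family of single-objective problems. Jauny, Ghosh and Upadhayay [15] apply a Newton-type interior-point method to the cone subproblems for randomly chosen directions. Their analysis concerns one subproblem at a time. It leaves open how the subproblems should be chosen, how much work they can share, and what the whole front costs.

For convex problems with one objective, a barrier with parameter $\nu$ gives accuracy $\epsilon$ in $O(\sqrt\nu\log(\nu/\epsilon))$ Newton steps [21]. Several authors have sought a counterpart for fronts. Fliege [13] developed warm starts whose cost per point decreases as more points are generated. Bergou, Diouane and Kungurtsev [6] analyzed Newton continuation in the weights for strongly convex objectives. Blanco, Puerto and El-Haj Ben-Ali [7] obtained all efficient vertices of a linear MOP from semidefinite programs, whose size is not polynomial.

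On the geometric side, $O(\epsilon^{-(p-1)/2})$ points or halfspaces approximate any bounded convex set in $\mathbb R^p$ [8, 12]. Inner and outer approximation schemes are developed in [5, 16, 17], and some attain this rate [2, 17]. Solving one scalar problem per point gives $O(\sqrt\nu\,\epsilon^{-(p-1)/2}\log(\nu/\epsilon))$ Newton steps. Bounds in terms of the smallest approximation of the given instance are known for two objectives [10, 11]. For more objectives, the algorithms of [11] select points from a fine approximation whose size is polynomial in $1/\epsilon$.

The lower bounds in [1, 22] concern methods that take short steps or stay near a central path, and those in [24] concern a single Pareto stationary point. They do not exclude that an algorithm pays for the barrier once and then obtains the rest of the front cheaply.

We settle this question for convex problems with fixed $p$, in the normalized barrier model of Section 2.

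- The whole front can be computed in $O(\sqrt\nu\,\epsilon^{-(p-1)/2})$ Newton steps (Theorem 3.1).
- For large $\nu$, small $\epsilon$ and polynomially large dimension, no algorithm improves this by more than a constant factor (Theorem 5.2). Sharing work between subproblems removes the logarithm, but the factor $\sqrt\nu$ must be paid for every point.
- Under the same conditions, the complexity near any given front in $[0,1/2]^p$ equals $\sqrt\nu$ times a packing number of that front, up to two logarithmic factors. One algorithm attains this without knowing the front (Theorems 4.1 and 5.1).
- If some $V$ feasible points approximate the front, that algorithm takes at most $\sqrt\nu\,V^{\lfloor p/2\rfloor}$ steps, up to logarithmic factors (Theorem 4.2).

Unlike [15], we do not treat nonconvex problems.

Section 2 fixes the model. Section 3 presents the worst-case optimal method, and Section 4 the adaptive one. Section 5 proves the lower bounds, and Section 6 concludes.

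## 2. Preliminaries and Terminologies

Consider the problem

$$\text{(MOP)}\qquad \text{minimize } Cx\quad\text{subject to } x\in\mathcal X, \tag{2.1}$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex with nonempty interior, $C\in\mathbb R^{p\times n}$, and $C\mathcal X\subset[0,1]^p$. Scaled convex objectives $f_l$ are included by adding variables $y_l$ with $f_l(x)\le y_l\le1$.

We use the following notations.

- $e$ is the vector of ones, and $\mathcal W=\{w\ge0:e^\top w=1\}$ is the set of weights.
- An *upper image* is a set $\mathcal Y+\mathbb R^p_+$ with $\mathcal Y\subset[0,1]^p$ nonempty, compact and convex. That of (2.1) is $\mathcal P=C\mathcal X+\mathbb R^p_+$.
- $h(w)=\min_{y\in\mathcal P}w^\top y$ and $S(w,y)=w^\top y-h(w)$. For another upper image $\mathcal P_0$ we write $h_0$ and $S_0$.
- Always $0<\epsilon\le1/2$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $p$.

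**Definition 2.1.** *A finite set $X\subset\mathcal X$ is an $\epsilon$-front if $\min_{x\in X}S(w,Cx)\le\epsilon$ for all $w\in\mathcal W$. By separation, this is equivalent to*

$$\mathcal P+\epsilon e\subset\operatorname{conv}(CX)+\mathbb R^p_+. \tag{2.2}$$

**Definition 2.2.** *The packing number $\Pi_\epsilon(\mathcal P_0)$ is the largest $N$ for which there are $w_1,\dots,w_N\in\mathcal W$ and $y_1,\dots,y_N\in\mathcal P_0\cap[0,2]^p$ with*

$$S_0(w_i,y_i)\le\epsilon,\qquad S_0(w_i,y_j)\ge20\epsilon\quad(i\ne j). \tag{2.3}$$

*A problem is near $\mathcal P_0$ if its upper image satisfies $\mathcal P_0+6\epsilon e\subset\mathcal P\subset\mathcal P_0$.*

Thus $\Pi_\epsilon$ counts trade-offs each of which is almost optimal for its own weight and clearly better, for that weight, than all the others. Every problem is near its own upper image.

### 2.1. The cone subproblems

For a point $q$ and a direction $\beta\ge0$, the cone subproblem is

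$$\text{minimize } t\quad\text{subject to } Cx\le q+t\beta,\ \ x\in\mathcal X. \tag{2.4}$$

In [14, 15], $q$ is the ideal point and $\beta$ varies. An $\epsilon$-front solves all these problems at once. If (2.4) has value $t^*$, then by (2.2) a linear program over $\operatorname{conv}X$ gives a feasible $x$ with $Cx\le q+t^*\beta+\epsilon e$.

We shall take $\beta=e$ and vary $q\in[0,1]^p$. The value is then

$$t(q)=\max_{w\in\mathcal W}\big(h(w)-w^\top q\big)\in[-1,1]. \tag{2.5}$$

### 2.2. The barrier model

Primes denote derivatives along an arbitrary direction. A $C^3$ function $f$ on an open convex set is *self-concordant* if its Hessian is positive definite, it tends to infinity at the boundary, and $|f'''|\le2(f'')^{3/2}$. It is a *$\nu$-barrier* if also $(f')^2\le\nu f''$, where $\nu\ge1$. We write $\|d\|_x^2=d^\top\nabla^2f(x)d$. The *Newton decrement* $\lambda(x)$ is the dual norm of $\nabla f(x)$.

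An algorithm receives $C$, $\nu$, $\epsilon$ and a point $x^0$ at which a $\nu$-barrier $\Phi$ of $\mathcal X$ has decrement at most $1/10$. It may query any $x\in\mathbb R^n$. If $x\in\operatorname{int}\mathcal X$, the oracle returns $\Phi(x)$ and all derivatives that exist there. Otherwise it returns a hyperplane separating $x$ from $\operatorname{int}\mathcal X$. A Newton step uses one query. In the lower bounds, all other computation is free.

We use the following standard facts; see [20, Chapter 5] and [21, Chapters 2 and 3].

**(F1)** The set $\{x':\|x'-x\|_x<1\}$ lies in the domain of $f$. If $\lambda=\lambda(x)<1$, the full Newton step stays in the domain and the new decrement is at most $(\lambda/(1-\lambda))^2$. If $\lambda\le1/9$, then $f$ has a minimizer $\bar x$, with $f(x)-f(\bar x)\le\lambda$ and $\|x-\bar x\|_{\bar x}\le\lambda/(1-2\lambda)$.

**(F2)** A $\nu$-barrier satisfies $\nabla\Phi(x)^\top(x'-x)\le\nu$ for all $x'\in\mathcal X$. If $x$ minimizes $\Phi$, then also $\|x'-x\|_x\le3\nu$.

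**(F3)** Damped Newton steps from $x$ reach decrement $1/10$ in $O(1+f(x)-\min f)$ steps. If $c^\top x$ varies by $O(1)$ on $\mathcal X$ and $\mu\le1/2$, path following from $x^0$ reaches decrement $1/9$ for $c^\top x/\mu+\Phi$ in $O(\sqrt\nu\log(\nu/\mu))$ steps. The point reached minimizes $c^\top x$ to within $O(\nu\mu)$.

**(F4)** Every convex body in $\mathbb R^p$ has a barrier with parameter $O(p)$.

## 3. Interior-Point Method

The constructions of Dudley [12] and of Bronshteyn and Ivanov [8] project a net of exterior points onto a convex body. We trace smoothed projections by Newton steps. Fix $\mu=\epsilon/(2\nu)$, and for $r\in\mathbb R^p$ define the self-concordant function

$$f_r(x)=\frac{\|Cx-r\|^2}{2\mu}+\Phi(x). \tag{3.1}$$

The weight $\mu$ never changes; only the reference point $r$ moves.

**Lemma 3.1.** *Suppose that $x$ has decrement at most $1/10$ for $f_r$, and $\|r'-r\|\le\sqrt\mu/10$. Then one full Newton step for $f_{r'}$ gives an interior point with decrement at most $1/10$ for $f_{r'}$.*

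*Proof.* The Hessian of $f_r$ does not depend on $r$ and dominates $C^\top C/\mu$. Hence the change $C^\top(r-r')/\mu$ of the gradient has dual norm at most $\|r-r'\|/\sqrt\mu\le1/10$. The decrement for $f_{r'}$ is at most $1/5$ before the step, and at most $1/16$ after it by (F1). □

Put $k=\lceil\sqrt{p/\epsilon}\,\rceil$. On each of the $p$ faces $\{r\in[-1,1]^p:r_l=-1\}$ take the grid of spacing $2/k$, which has $(k+1)^{p-1}$ nodes. Visiting these nodes row by row gives a path along grid edges that starts at $-e$ and meets every node once.

**Algorithm 3.1.** Sweep at a fixed barrier weight

1. Set $x=x^0$ and $r=Cx^0$.
2. Move $r$ along a segment to $-e$, in increments of length at most $\sqrt\mu/10$. After each increment take one full Newton step for $f_r$. Save the final point.
3. For each face, restart from the saved point and move $r$ in the same way along the grid path. At every node, add the current $x$ to $X$.
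4. Return $X$.

**Theorem 3.1.** *In the model of Section 2, Algorithm 3.1 returns an $\epsilon$-front after at most*

$$36\,p\,\sqrt\nu\,\big(2+\sqrt{p/\epsilon}\,\big)^{p-1}$$

*Newton steps.*

*Proof.* Initially $\nabla f_r(x^0)=\nabla\Phi(x^0)$ and $\nabla^2f_r\succeq\nabla^2\Phi$, so the decrement is at most $1/10$. Lemma 3.1 preserves this bound.

The first segment has length at most $2\sqrt p$ and takes at most $30k\sqrt\nu$ steps. A grid edge has length $2/k\le\sqrt{2\epsilon}$ and takes at most $21\sqrt\nu$ steps. The total is at most $36p\sqrt\nu(k+1)^{p-1}$.

Let $w\in\mathcal W$, and let $y^*=Cx^*$ minimize $w^\top y$ over $C\mathcal X$. Choose $\sigma>0$ so that the smallest coordinate of $r^*=y^*-\sigma w$ equals $-1$. Then $\sigma\ge1$, and $r^*$ lies on one of the faces. Some node $r$ satisfies $\|r-r^*\|\le\sqrt\epsilon$.

Let $x$ be the point stored at $r$, let $\bar x$ minimize $f_r$, and put $y=Cx$ and $\bar y=C\bar x$. By (F1), $\|x-\bar x\|_{\bar x}\le1/8$ in the norm of $f_r$. Therefore

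$$\|y-\bar y\|\le\sqrt\mu/8,\qquad |\nabla\Phi(\bar x)^\top(x-\bar x)|\le\sqrt\nu/8.$$

Since $C^\top(\bar y-r)=-\mu\nabla\Phi(\bar x)$, (F2) gives

$$(\bar y-r)^\top(y-y^*)=\mu\nabla\Phi(\bar x)^\top(x^*-x)\le\tfrac98\mu\nu=\tfrac9{16}\epsilon.$$

Writing $\sigma w=(\bar y-r)+(r-r^*+y-\bar y)-(y-y^*)$, we obtain

$$\begin{aligned}\sigma S(w,y)&\le\tfrac9{16}\epsilon+\tfrac98\sqrt\epsilon\,\|y-y^*\|-\|y-y^*\|^2\\&\le\tfrac9{16}\epsilon+\tfrac{81}{256}\epsilon<\epsilon.\end{aligned}$$

As $\sigma\ge1$, the set $X$ is an $\epsilon$-front. □

## 4. Adaptive Choice of the Subproblems

Algorithm 3.1 spends the same effort on every front. We now give a method whose effort depends on the shape of the front. Put $\gamma=\epsilon/8$.

**Lemma 4.1.** *Each of the following can be computed in $O(\sqrt\nu\log(\nu/\epsilon))$ Newton steps:*

*(i) for $w\in\mathcal W$, a point $x(w)\in\mathcal X$ with $S(w,Cx(w))\le\gamma$;*

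*(ii) for $q\in[0,1]^p$, a weight $w(q)\in\mathcal W$ with $h(w(q))-w(q)^\top q\ge t(q)-\gamma$.*

*Proof.* Part (i) is (F3). For (ii), put $s=q+te-Cx$ and use the $(\nu+p+1)$-barrier

$$\Phi(x)-\sum_l\log s_l-\log(3-t).$$

The new slacks are at most $4$ on its domain and at least $1$ at $(x^0,2)$. By (F1) and (F3), $O(1)$ damped steps lead from $(x^0,2)$ to decrement $1/10$. Follow the central path for the objective $t$ down to $\bar\mu=\gamma/(2\nu+2p)$.

At the exact central point, stationarity in $t$ gives $Z:=\sum_l1/s_l\ge1/\bar\mu$. For the weight $w_l=1/(Zs_l)$, stationarity in $x$ reads $C^\top w=-\nabla\Phi(x)/Z$. By (F2),

$$h(w)\ge w^\top Cx-\frac\nu Z=w^\top q+t-\frac{\nu+p}Z\ge w^\top q+t(q)-\frac\gamma2.$$

By (F1), $O(\log(1/\epsilon))$ further steps determine the central slacks to relative accuracy $\gamma/8$. This determines $w$ to within $\gamma/2$ in the $\ell_1$ norm. The function $h(w)-w^\top q$ is $1$-Lipschitz in that norm, which proves (ii). □

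The next algorithm keeps an inner and an outer approximation, in the tradition of [5, 16, 17].

**Algorithm 4.1.** Adaptive cone method

1. Set $X=\emptyset$ and $\mathcal O=[0,1]^p$.
2. Look for $q\in\mathcal O$ and $w\in\mathcal W$ such that $w^\top Cx>w^\top q+\epsilon$ for all $x\in X$. If there are none, return $X$.
3. Compute $w(q)$ from the cone subproblem.
4. For both $v=w$ and $v=w(q)$, add $x(v)$ to $X$ and intersect $\mathcal O$ with $\{y:v^\top y\ge v^\top Cx(v)-\gamma\}$. Go to step 2.

Step 2 uses no queries. It suffices to solve a linear program in $w$ for each vertex $q$ of $\mathcal O$, and for fixed $p$ the number of vertices is polynomial in $|X|$.

### 4.1. A packing lemma

Each round will produce a trade-off that differs from the earlier ones only in a weak, one-sided sense. The following lemma converts this into the strong separation (2.3). Its proof combines barycentric spanners [4] with a grouping by volume, an idea used for caps of convex bodies in [3].

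**Lemma 4.2.** *Let the problem be near $\mathcal P_0$. Suppose that $w_j\in\mathcal W$ and $y_j\in\mathcal P\cap[0,2]^p$, $j=1,\dots,m$, satisfy*

$$S(w_j,y_j)\le\frac\epsilon8,\qquad\max\{S(w_j,y_k),S(w_k,y_j)\}\ge\frac{3\epsilon}8\quad(j\ne k). \tag{4.1}$$

*Then $m\lesssim\Pi_\epsilon(\mathcal P_0)\log(1/\epsilon)$.*

*Proof.* Put $z_j=y_j+\epsilon e\in[0,3]^p$. Let $\mathcal A_j$ be the set of affine functions $a(y)=\alpha^\top y+\alpha_0$ with $a\ge0$ on $\mathcal P$ and $a(z_j)\le1$. We identify $a$ with $(\alpha,\alpha_0)\in\mathbb R^{p+1}$.

Every $a\in\mathcal A_j$ has $\alpha\ge0$, $\epsilon\|\alpha\|_1\le a(z_j)\le1$ and $|\alpha_0|\le3/\epsilon$. The set $\mathcal A_j$ contains the constant $1$, the coordinate functions divided by $3$, and the function $S(w_j,\cdot)/(2\epsilon)$.

Choose $a_j^0,\dots,a_j^p\in\mathcal A_j$ with the largest absolute determinant $D_j$. Then $3^{-p}\le D_j\lesssim\epsilon^{-p-1}$. Hence there is an index set $J$ with $|J|\gtrsim m/\log(1/\epsilon)$ on which the $D_j$ differ by at most a factor $2$.

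*New weights.* By Cramer's rule, every $a\in\mathcal A_j$ is a combination of the $a_j^l$ with coefficients in $[-1,1]$. Thus $a\le\bar a_j:=\sum_la_j^l$ on $\mathcal P$. Let $\bar\alpha_j$ be the linear part of $\bar a_j$. Comparing the slopes of $\bar a_j$ and $S(w_j,\cdot)/(2\epsilon)$ along $e$ gives the first inequality in

$$\frac1{2\epsilon}\le\|\bar\alpha_j\|_1\le\frac{p+1}\epsilon.$$

Put $\bar w_j=\bar\alpha_j/\|\bar\alpha_j\|_1$. Since $\bar a_j\ge0$ on $\mathcal P$ and $\bar a_j(y_j)\le p+1$, we have

$$\bar a_j=\|\bar\alpha_j\|_1S(\bar w_j,\cdot)+\kappa_j,\quad0\le\kappa_j\le p+1,\qquad S(\bar w_j,y_j)\le(2p+2)\epsilon. \tag{4.2}$$

*Few conflicts.* Let $L=20(2p+8)$ and $K=(p+1)(L+2)$. For distinct $i,j\in J$, draw an arc $i\to j$ if $S(\bar w_i,y_j)\le L\epsilon$. In that case (4.2) gives $\bar a_i(z_j)\le K$, so every $a_i^l/K$ belongs to $\mathcal A_j$. By Cramer's rule, every $a\in\mathcal A_j$ is then a combination of $a_i^0,\dots,a_i^p$ with coefficients of absolute value at most $K^pD_j/D_i\le2K^p$.

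Suppose that $i\to j$ and $i\to k$ with $j\ne k$. By (4.1) we may assume $S(w_j,y_k)\ge3\epsilon/8$. The function $a=S(w_j,\cdot)/(2\epsilon)\in\mathcal A_j$ satisfies $a(z_k)-a(z_j)\ge1/8$. Therefore

$$\sum_l|a_i^l(z_k)-a_i^l(z_j)|\ge\frac1{16K^p}.$$

For fixed $i$, the vectors $(a_i^l(z_j))_l$ with $i\to j$ lie in $[0,K]^{p+1}$ and are separated by this constant. So all out-degrees are bounded by some $\Delta=O(1)$. Every subgraph has average total degree at most $2\Delta$. Hence some $I\subset J$ with $|I|\ge|J|/(2\Delta+1)$ spans no arc.

*Passing to $\mathcal P_0$.* We have $S\le S_0\le S+6\epsilon$. For distinct $i,j\in I$ this gives

$$S_0(\bar w_j,y_j)\le(2p+8)\epsilon,\qquad S_0(\bar w_i,y_j)\ge L\epsilon.$$

Let $y_j^*\in\mathcal P_0\cap[0,1]^p$ minimize $\bar w_j^\top y$ over $\mathcal P_0$, and put $\theta=1/(2p+8)$. The weights $\bar w_j$ and the points $\theta y_j+(1-\theta)y_j^*$, $j\in I$, satisfy (2.3). Thus $|I|\le\Pi_\epsilon(\mathcal P_0)$. □

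### 4.2. Number of Newton steps

**Theorem 4.1.** *On every problem near an upper image $\mathcal P_0$, Algorithm 4.1 returns an $\epsilon$-front with $O(\Pi_\epsilon(\mathcal P_0)\log(1/\epsilon))$ points after*

$$O\big(\sqrt\nu\;\Pi_\epsilon(\mathcal P_0)\,\log(1/\epsilon)\log(\nu/\epsilon)\big)$$

*Newton steps.*

*Proof.* All cuts are valid for $C\mathcal X$, so $C\mathcal X\subset\mathcal O$. If the algorithm stops, $X$ is therefore an $\epsilon$-front. We divide the rounds into two kinds.

If $h(w)\le w^\top q+\epsilon/2$, record the pair $(w,Cx(w))$. Its slack $S$ is at most $\epsilon/8$. By step 2, every earlier point $x\in X$ has $S(w,Cx)>\epsilon/2$. Thus the pairs of this kind satisfy (4.1).

Otherwise $t(q)>\epsilon/2$ by (2.5). Record the pair $(w(q),y)$, where $y=q+t(q)e\in\mathcal P\cap[0,2]^p$. Lemma 4.1(ii) gives $S(w(q),y)\le\epsilon/8$. For every weight $v$ used in an earlier round, $q\in\mathcal O$ implies $v^\top q\ge h(v)-\gamma$. Hence $S(v,y)\ge t(q)-\gamma>3\epsilon/8$. The pairs of this kind also satisfy (4.1).

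Lemma 4.2 bounds the number of rounds of each kind, and Lemma 4.1 bounds the cost of a round. □

The next result compares the method with the smallest possible output. The count in its proof is related to the connection between flags and Hilbert volume in [25].

**Theorem 4.2.** *If the problem has an $\epsilon$-front with $V$ points, then*

$$\Pi_\epsilon(\mathcal P)\lesssim V^{\lfloor p/2\rfloor}\log^{p+1}(1/\epsilon).$$

*Consequently, Algorithm 4.1 takes $O(\sqrt\nu\,V^{\lfloor p/2\rfloor}\log^{p+3}(\nu/\epsilon))$ Newton steps. For $p=2,3$ this is linear in $V$.*

*Proof.* Let $X^*$ be such a front. The vectors $(Cx,1)$, $x\in X^*$, and the first $p$ unit vectors generate a pointed cone in $\mathbb R^{p+1}$. Its cross-section is a $p$-polytope with at most $V+p$ vertices. By a pulling triangulation and the upper bound theorem [18], the cone is a union of $O(V^{\lfloor p/2\rfloor})$ simplicial cones, each spanned by $p+1$ generators.

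Let $(w_i,y_i)$ satisfy (2.3) for $\mathcal P$. By (2.2), $(y_i+\epsilon e,1)$ lies in one of these simplicial cones, with coefficients $c_{il}\in[0,3]$. Classify $i$ by this cone and by the dyadic intervals containing the numbers $c_{il}+\epsilon/(p+1)$. There are $O(V^{\lfloor p/2\rfloor}\log^{p+1}(1/\epsilon))$ classes.

If $i$ and $j$ share a class, then $c_{jl}\le2c_{il}+\epsilon/(p+1)$ for all $l$. The linear function $(y,\eta)\mapsto w_i^\top y-\eta h(w_i)$ takes values in $[0,1]$ on the generators. Hence

$$S(w_i,y_j)+\epsilon\le2\big(S(w_i,y_i)+\epsilon\big)+\epsilon\le5\epsilon.$$

By (2.3), $i=j$. The second claim follows from Theorem 4.1. □

## 5. Optimality Results

We place a chain of about $\sqrt\nu$ hidden constraints in front of each of the $\Pi_\epsilon$ trade-offs. Chains of hidden directions are a standard device in oracle lower bounds [9, 19]. The difficulty here is that all the chains must fit into a single barrier whose parameter does not grow with their number.

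### 5.1. The hard problems

Let $\mathcal P_0=\mathcal Y_0+\mathbb R^p_+$ with $\mathcal Y_0\subset[0,1/2]^p$, and let $\epsilon<1/12$. Take $N=\Pi_\epsilon(\mathcal P_0)$ pairs satisfying (2.3). Replace $y_i$ by $(y_i+2y_i^*)/3$, where $y_i^*\in\mathcal Y_0$ minimizes $w_i^\top y$. Then

$$y_i\in[0,1]^p,\qquad S_0(w_i,y_i)\le\epsilon,\qquad S_0(w_i,y_k)\ge6\epsilon\quad(i\ne k).$$

Define

$$\mathcal P=\operatorname{conv}\big(\{y_1,\dots,y_N\}\cup(\mathcal Y_0+6\epsilon e)\big)+\mathbb R^p_+,\qquad\mathcal Y=\mathcal P\cap[0,1]^p.$$

The set $\mathcal Y$ is a convex body with upper image $\mathcal P$, and $\mathcal P_0+6\epsilon e\subset\mathcal P\subset\mathcal P_0$.

The affine function $\ell_i(y)=w_i^\top(y-y_i)/\epsilon$ vanishes at $y_i$ and is at least $5$ at all other generating points. Hence, on $\mathcal Y$,

$$\ell_i\ge0,\qquad\ell_i+\ell_k\ge5\quad(i\ne k). \tag{5.1}$$

In particular, at each point of $\mathcal Y$ at most one index has $\ell_i\le2$.

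Fix a smooth function $\chi$ on $(-2,\infty)$ with $\chi(0)=\chi'(0)=0$ and $\chi''>0$, such that $\chi''=2$ on $[-1,1]$ and $\chi''(u)=(u+2)^{-2}$ outside $[-3/2,2]$. Then $\chi(u)=u^2$ on $[-1,1]$, $\chi(u)\to\infty$ as $u\to-2$, and

$$\begin{gathered}|\chi'''|\lesssim(\chi'')^{3/2},\qquad\chi''(u)\gtrsim(u+3)^{-2},\\ \chi(u)\gtrsim\min\{u^2,|u|\},\qquad\chi(u)\lesssim u\ \text{ for }u\ge0.\end{gathered} \tag{5.2}$$

Let $T$ and $d$ be positive integers, and let $v_{ij}\in\mathbb R^d$ be unit vectors, for $1\le i\le N$ and $1\le j\le T$. The decision variable is $x=(y,\xi)$, where $\xi$ consists of blocks $\xi_{ij}\in\mathbb R^d$. The objective is $Cx=y$. Put

$$u_{ij}=v_{ij}^\top\xi_{ij},\qquad\tau_{ij}=4T(\ell_i(y)-2)+4j-1,$$

$$g(\xi)=\sum_{i,j}\big(\|\xi_{ij}\|^2-u_{ij}^2+\chi(u_{ij})\big),\qquad A=1+T\chi(8T)\lesssim T^2.$$

Let $\mathcal X$ be the closure of the open convex set given by

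$$y\in\operatorname{int}\mathcal Y,\qquad u_{ij}>-2,\qquad g(\xi)<A,\qquad u_{ij}+\tau_{ij}>0\qquad\text{for all }i,j. \tag{5.3}$$

By (5.2), there is $R=O(T^2)$, independent of the $v_{ij}$, such that $\|\xi\|<R$ on $\mathcal X$.

Every $y\in\operatorname{int}\mathcal Y$ extends to a solution of (5.3). If $\ell_i(y)>2$, then $\tau_{ij}>3$ for all $j$, and we take $\xi_{ij}=0$. For the remaining index $i$, if there is one, we take $\xi_{ij}=8Tv_{ij}$. Thus $C\mathcal X=\mathcal Y$, and the problem is near $\mathcal P_0$.

### 5.2. The barrier

By (F4), $\mathcal Y$ has a barrier $\Psi$ with parameter $\vartheta=O(1)$. Fix a smooth $\rho\ge0$ on $(0,\infty)$ with $\rho(z)=-\log z$ for $z\le1/2$ and $\rho(z)=0$ for $z\ge1$. Define

$$B=-A\log(A-g),\qquad H=T^2\Psi+B,\qquad\Phi=MH+\sum_{i,j}\rho\Big(\frac{u_{ij}+\tau_{ij}}{u_{ij}+3}\Big). \tag{5.4}$$

The function $B$ is the usual barrier for a level set [20]. The $(i,j)$ term of the last sum vanishes whenever $\tau_{ij}\ge3$.

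**Lemma 5.1.** *For a sufficiently large constant $M$, the function $\Phi$ is a barrier for $\mathcal X$ with parameter at most $c_0T^2$, where $c_0$ depends only on $p$. If $\epsilon\le\epsilon_0(p)$, its minimizer does not depend on the $v_{ij}$.*

*Proof.* All terms of $\Phi$ are bounded below, and one of them tends to infinity at each boundary point. Fix an interior point and a direction.

*The function $H$.* By (5.2),

$$|g'''|\lesssim(g'')^{3/2},\qquad g''\gtrsim\sum_{i,j}\frac{(u_{ij}')^2}{(u_{ij}+3)^2}.$$

With $m=A/(A-g)\ge1$, differentiation gives

$$B'=mg',\qquad B''=mg''+\frac{(B')^2}A,\qquad B'''=mg'''+\frac{3mg''B'}A+\frac{2(B')^3}{A^2}.$$

Hence $B''\ge g''$, $(B')^2\le AB''$ and $|B'''|\lesssim(B'')^{3/2}$. So $H$ has a positive definite Hessian, and

$$(H')^2\lesssim T^2H'',\qquad|H'''|\lesssim(H'')^{3/2}. \tag{5.5}$$

*The remaining terms.* Call $(i,j)$ *active* if $\tau_{ij}\le3$. The other terms vanish near the point. An active pair has $\ell_i\le2$, so all active pairs share one index $i$, and there are at most $T$ of them. For these pairs write

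$$a_j=u_{ij}+3,\qquad b_j=u_{ij}+\tau_{ij},\qquad\delta_j=\frac{|u_{ij}'|+|\tau'|}{a_j},$$

where $\tau'=4T\ell_i'$ does not depend on $j$.

By (5.3), $a_j>\max\{1,3-\tau_{ij}\}$. The numbers $3-\tau_{ij}$ are nonnegative and spaced by $4$, so $\sum_ja_j^{-2}\le2$. Since $\ell_i\ge0$ on $\mathcal Y$, (F1) gives $|\ell_i'|\le\ell_i\sqrt{\Psi''}$. Hence $(\tau')^2\le64T^2\Psi''$, and

$$\sum_j\delta_j^2\lesssim g''+T^2\Psi''\le H''. \tag{5.6}$$

If $b_j/a_j<1/2$, the $j$-th term equals $-\log b_j+\log a_j$ near the point. The $k$-th derivative of $\log a_j$ is $O(\delta_j^k)$ for $k=1,2,3$. If $1/2\le b_j/a_j\le1$, the $k$-th derivative of the whole term is $O(\delta_j^k)$, because $\rho(b/a)$ is smooth and homogeneous of degree zero in $(a,b)$.

Let $\Lambda$ be the sum of $(b_j'/b_j)^2$ over the active pairs with $b_j/a_j<1/2$. By (5.6), $\sum_j\delta_j\lesssim\sqrt{TH''}$ and $\sum_j\delta_j^3\lesssim(H'')^{3/2}$. Together with (5.5), this yields, for a constant $\kappa$ and all $M\ge1$,

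$$\begin{aligned}\Phi''&\ge(M-\kappa)H''+\Lambda,\\|\Phi'''|&\le\kappa M(H'')^{3/2}+2\Lambda^{3/2},\\|\Phi'|&\le\kappa MT\sqrt{H''}+\sqrt{T\Lambda}.\end{aligned}$$

Choose $M\ge2\kappa$ with $\kappa M\le2(M/2)^{3/2}$. Then $\Phi''\ge MH''/2+\Lambda$. It follows that $|\Phi'''|\le2(\Phi'')^{3/2}$ and $(\Phi')^2\lesssim T^2\Phi''$.

*The minimizer.* Let $y^0$ minimize $\Psi$. The point $e\in\mathcal Y$ has $\ell_i(e)\ge1/(2\epsilon)-1$. By (F1) and (F2), $\ell_i(e)\le(1+3\vartheta)\ell_i(y^0)$. For small $\epsilon$ we get $\ell_i(y^0)>2$ for all $i$. Then $\Phi=MH$ near $(y^0,0)$, and its gradient vanishes there. □

### 5.3. Lower bounds

**Theorem 5.1.** *There are $c,\nu_0,\epsilon_0>0$, depending only on $p$, with the following property. Let $\nu\ge\nu_0$ and $\epsilon\le\epsilon_0$, and let $\mathcal P_0$ be the upper image of a compact convex subset of $[0,1/2]^p$. Then there is a family of problems near $\mathcal P_0$, with $\nu$-barriers, in dimension $n=O(\nu^3\Pi_\epsilon(\mathcal P_0)^2)$, such that every randomized algorithm making fewer than*

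$$c\,\sqrt\nu\;\Pi_\epsilon(\mathcal P_0)$$

*queries returns an $\epsilon$-front with probability at most $1/3$ on some member. All members have the same upper image and the same analytic center, which is the starting point.*

*Proof.* Use the problems above with $T=\lfloor\sqrt{\nu/c_0}\rfloor\ge1$ and $d=\lceil3NTR^2\rceil$. The dimension is $p+NTd=O(\nu^3N^2)$. Draw the $v_{ij}$ independently and uniformly from the unit sphere. It suffices to show that a deterministic algorithm with fewer than $NT$ queries succeeds with probability at most $1/3$. Averaging over the random choices of a randomized algorithm then proves the theorem.

*The oracle.* It first tests $\|\xi\|<R$. It then tests the conditions (5.3) in the order written, taking pairs $(i,j)$ lexicographically. At the first failure it returns a separating hyperplane for that condition; for the condition on $g$ it uses $\nabla g$. If nothing fails, it returns the derivatives of $\Phi$.

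*A simulated oracle.* Initially all blocks are undisclosed. Suppose a query has $y\in\operatorname{int}\mathcal Y$ and $\ell_i(y)\le2$ for some $i$, which is unique by (5.1). The simulator then discloses $v_{ij}$ for the least undisclosed $j$, if there is one.

It answers every query as the true oracle would, except that each undisclosed block has no constraints, has no $\rho$ term, and contributes $\|\xi_{ij}\|^2$ to $g$. Its answers therefore depend only on disclosed vectors, and each query discloses at most one vector.

Call a query *lucky* if $\|\xi\|<R$ and $|u_{ij}|\ge1$ for some block undisclosed before that query. We claim that the two oracles agree on every query that is not lucky.

This is clear if $\|\xi\|\ge R$ or $y\notin\operatorname{int}\mathcal Y$. Otherwise every previously undisclosed block has $|u_{ij}|<1$. It satisfies $u_{ij}>-2$ and contributes exactly $\|\xi_{ij}\|^2$ to $g$ near the query. So the oracles agree up to the last group of tests in (5.3). Two cases remain.

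- A block $(i,j)$ has just been disclosed and $\tau_{ij}\le-1$. Then $u_{ij}+\tau_{ij}<0$, so both oracles stop at or before this test. The earlier blocks of chain $i$ are disclosed. The tests in other chains hold, since there $\tau>3$ and $u>-2$. The answers agree.
- Otherwise, every block still undisclosed has $\tau>3$, because consecutive values in a chain differ by $4$. Its constraint holds and its $\rho$ term vanishes near the query. Again the answers agree.

*The probability of success.* Run the algorithm against the simulator. Given the history, the undisclosed vectors are still independent and uniform. For a query with $\|\xi\|<R$, Markov's inequality bounds the conditional probability of being lucky by

$$\sum_{(i,j)\text{ undisclosed}}\mathbb E\,u_{ij}^2\le\frac{R^2}d.$$

After fewer than $NT$ queries, some $v_{iT}$ is undisclosed; take the least such $i$. An $\epsilon$-front must contain a point with $\ell_i(y)\le1$. Consider the first such point in the output, if there is one. It is determined by the history, and it has $\tau_{iT}\le-1$. It can belong to $\mathcal X$ only if $\|\xi\|<R$ and $u_{iT}\ge1$. This has conditional probability at most $R^2/d$.

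The true and simulated runs coincide unless a query of the simulated run is lucky. The probability of success is therefore at most $NTR^2/d\le1/3$. □

**Theorem 5.2.** *Fix $p\ge2$, and let $\nu\ge\nu_0$ and $\epsilon\le\epsilon_0$. In the model of Section 2, with unrestricted dimension, the worst-case number of queries needed to compute an $\epsilon$-front is*

$$\Theta\big(\sqrt\nu\;\epsilon^{-(p-1)/2}\big).$$

*This holds for deterministic algorithms and for randomized algorithms with success probability at least $1/2$. A dimension polynomial in $\nu$ and $1/\epsilon$ suffices for the lower bound.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound, let $\mathcal Y_0$ be the ball with center $e/4$ and radius $1/4$. Choose $\Omega(\epsilon^{-(p-1)/2})$ nonnegative unit vectors $\beta_i$ with $\|\beta_i-\beta_j\|^2\ge160\sqrt p\,\epsilon$ for $i\ne j$. Put $w_i=\beta_i/\|\beta_i\|_1$ and $y_i=(e-\beta_i)/4$. Then

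$$S_0(w_i,y_j)=\frac{\|\beta_i-\beta_j\|^2}{8\|\beta_i\|_1},$$

so (2.3) holds and $\Pi_\epsilon(\mathcal P_0)\gtrsim\epsilon^{-(p-1)/2}$. The points in (2.3) are always $\epsilon$-separated in $[0,2]^p$, so also $\Pi_\epsilon(\mathcal P_0)\lesssim\epsilon^{-p}$. Theorem 5.1 now applies. □

**Note:** Alternating the steps of Algorithms 3.1 and 4.1, and stopping when either one finishes, gives a single method. Under the hypotheses of Theorem 5.1, it is optimal up to a constant in the worst case, and up to $O(\log(1/\epsilon)\log(\nu/\epsilon))$ on the problems near each individual front.

## 6. Conclusions

For convex problems with a fixed number of objectives, the worst-case cost of the whole Pareto front in the barrier model is $\Theta(\sqrt\nu\,\epsilon^{-(p-1)/2})$ when $\nu$ is large, $\epsilon$ is small and the dimension is unrestricted. A sweep with a fixed barrier weight attains this bound without a line search or a merit function. Near a given front, the packing number $\Pi_\epsilon$ replaces the power of $\epsilon$, and an adaptive cone method comes within two logarithmic factors of the lower bound.

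The results are theoretical, and no numerical performance is claimed. The lower bounds use specially built barriers in high dimension, so they do not apply to algorithms that read the explicit data of a linear or semidefinite program. It remains open to close the logarithmic gap between Theorems 4.1 and 5.1, and to find the sharp dependence on $p$.
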